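# Folding cannot flatten a generic density

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow based models with folding layers, such as RAD, can bring any continuous density on a cube uniformly close to a constant. Folding averages a density over many branches, which suggests that it should tame rough densities too. We prove that in every dimension $d\ge2$ it need not help at all. For a Baire generic measurable density on the cube with values in $[a,b]$, no Lipschitz map into $\mathbb R^d$, however many-to-one, produces a density confined on some ball between positive bounds of ratio less than $b/a$.

Hence, in the oscillation of the log-likelihood ratio, no RAD model with a Lipschitz encoder and a uniform or Gaussian base fits such a density better than the uniform distribution does, whatever its depth and gates. We also obtain a compact set of positive measure whose Lebesgue measure has no Lipschitz image comparable to Lebesgue measure on any ball, and we show that the answer to Feige's grid problem stays negative when bijections are relaxed to bounded-to-one surjections onto a grid of comparable size.

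## 1 Introduction

A flow based model generates a sample $x$ from a base density $\nu$ by inverting an encoder $f$:
$$z\sim\nu,\qquad x=f^{-1}(z).$$
When the data have separated modes or holes, a bijective encoder must be badly conditioned (Cornish et al., 2020; Salmona et al., 2022). Dinh et al. (2019) therefore let $f$ fold the input space, with a discrete *gate* choosing among the preimages of $z$. Their model, RAD, is an instance of what are now called surjective flows (Nielsen et al., 2020). They support it with a universal approximation theorem: repeated folding brings any positive $C^1$ density on an interval arbitrarily close to a constant in the uniform norm.

This leaves open whether folding itself is universal, or whether the regularity of the data does the work. On an interval no regularity is needed, since the distribution function of a bounded density is Lipschitz and flattens it exactly. In higher dimension, Burago and Kleiner (1998) and McMullen (1998) found densities that no bi-Lipschitz map flattens exactly, and Viera (2016) showed that these are generic in the plane. The closest earlier work is that of Dymond, Kaluža and Kopecká (2018), who ruled out exact flattening by many-to-one Lipschitz maps and thereby answered a question of Feige. Bhat and Dymond (2026) treat the whole space, and also exact generation.

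These two results on many-to-one maps do not obstruct approximation. Their densities are continuous, so folding flattens them to any prescribed accuracy. There are also positive one-sided results with no regularity at all. On a smooth planar domain, a bi-Lipschitz map can push any bounded density below $1+\varepsilon$ times the uniform one (Fischer and Kneuss, 2014). In every dimension, any set of positive measure has a Lipschitz image that is a cube, as Gáspár (2026) proved in answer to a question of Laczkovich.

In this paper we show that two-sided approximation fails as badly as it can. For $d\ge2$, a generic density $p$ on $[0,1]^d$ with $a\le p\le b$ satisfies
$$0<\alpha\le f_\#p\le\beta<\infty\ \text{ on some ball}\quad\Longrightarrow\quad \frac\beta\alpha\ge\frac ba$$
for **every** Lipschitz map $f$ into $\mathbb R^d$ (Theorem 5). The identity attains this bound when $a>0$. When $a=0$, no such $\alpha,\beta$ exist.

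The difficulty is that one branch of $f$ may carry an arbitrarily small share of the mass. A large error needs all branches to see high density at one place and low density at another, although the branches are chosen after the density. We arrange this by placing stripes on a carpet of small measure, which all branches can be made to enter together while they are almost maximally stretched.

Arguing at maximal stretch is the idea of Burago and Kleiner and of McMullen. Treating the branches as a single map follows Dymond et al. The detours around the holes of the carpet come from quasiconformal geometry, where they are due to Bishop (2007, 2011) and Kovalev (2026).

## 2 Model definition

Throughout, $d\ge2$ unless stated otherwise, $Q=[0,1]^d$, and $\Omega\subset Q$ is a nonempty finite union of closed dyadic cubes. The main case is $\Omega=Q$. We identify a nonnegative function with the measure of which it is the density, and write $f_\#p$ for the image of $p$ under $f$. Inequalities "on $B$" compare measures restricted to $B$. By Kirszbraun's theorem, Lipschitz maps may be taken to be defined on all of $\mathbb R^d$. A ball is *rational* if its centre and radius are.

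For $0\le a<|\Omega|^{-1}<b$, the set
$$\mathcal P_\Omega(a,b)=\Big\{p\in L^1(\Omega):\ a\le p\le b,\ \int p=1\Big\}$$
is complete in the $L^1$ metric. A property is *generic* if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

### 2.1 Partitioning and gating

A RAD model has an encoder $f$ that is injective, with almost everywhere nonzero Jacobian, on each piece of a partition $(A_k)$. It draws $z\sim\nu$, draws an index $k$ with $z\in f(A_k)$ from a gate $q_{K|Z}$, and returns the preimage of $z$ in $A_k$. Its density is
$$q(x)=\nu(f(x))\,q_{K|Z}(k\mid f(x))\,|\det Df(x)|,\qquad x\in A_k.$$
A deep model has the same form, with $f$ the composition of the layers. We allow arbitrary measurable gates, so $q$ may be as rough as the data. The only property we use is $f_\#q=\nu$.

We measure the error by the oscillation of the log-likelihood ratio,
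$$\Delta(p,q)=\inf\{\log(\beta/\alpha):\ 0<\alpha\le\beta<\infty,\ \alpha q\le p\le\beta q\}.$$
This lies between $\|\log(p/q)\|_\infty$ and twice that number. Pushing forward gives
$$\alpha q\le p\le\beta q\quad\Longrightarrow\quad\alpha\nu\le f_\#p\le\beta\nu.\tag{1}$$
So no gate can make up for an encoder that fails to bring the data close to the base density.

### 2.2 Change of variable formula

A Lipschitz map is *regular* if, for some $C$, the preimage of every ball of radius $r$ is covered by $C$ balls of radius $Cr$. We use the following result of Dymond et al. (2018, Proposition 2.15), which builds on Bonk and Kleiner (2002).

> Let $U\subset\mathbb R^d$ be open and nonempty, and let $f:\overline U\to\mathbb R^d$ be Lipschitz regular. Then there is a nonempty open set $T_0\subset f(\overline U)$ whose preimage is a finite disjoint union of open sets, each mapped onto $T_0$ by $f$ as a bi-Lipschitz homeomorphism.

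**Lemma 1.** *Let $p\in L^1(\Omega)$ satisfy $p\ge a>0$, and let $f$ be Lipschitz. Suppose that $f_\#p$ is nonzero and has bounded density on an open ball $B$. Then there are a closed ball $T\subset B$ and bi-Lipschitz maps $g_1,\dots,g_N:T\to\Omega$ with disjoint images, $N\ge1$, such that*
$$f_\#p=\sum_{i=1}^N(p\circ g_i)\,J_i\quad\text{on }T,\qquad J_i=|\det Dg_i|.$$

*Proof.* Take an open ball $B'$ with $\overline{B'}\subset B$ and $f_\#p(B')>0$. The open set $U=\operatorname{int}\Omega\cap f^{-1}(B')$ is nonempty.

Let $r$ be small, and let $x_1,\dots,x_m\in\overline U$ be $2r$-separated points that $f$ maps into a ball $B(y,r)$. The sets $\Omega\cap B(x_j,r)$ are disjoint and have $p$-mass at least $cr^d$ each. They are mapped into $B(y,(1+\operatorname{Lip}f)r)\subset B$, which has mass at most $Cr^d$. So $m$ is bounded, which gives the covering condition for small $r$. For the remaining $r$ it holds because $\Omega$ is bounded. Thus $f|_{\overline U}$ is regular.

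Apply the quoted result. The set $T_0$ lies in $B'$, and any preimage of a point of $T_0$ in $\Omega\setminus\overline U$ lies in the null set $\partial\Omega$. Take a closed ball $T\subset T_0$ and change variables in each branch. ∎

### 2.3 Passing to the limit

Suppose that finite measures $\mu_n$ on $Q$ converge weakly to $\mu$, and that $f_n$ are $L$-Lipschitz maps whose images $f_n(Q)$ meet a fixed bounded set. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $Q$ to an $L$-Lipschitz map $f$, and along it
$$(f_n)_\#\mu_n\to f_\#\mu\quad\text{weakly}.\tag{2}$$

For an open ball $B$ and $0<\alpha\le\beta$, let $\mathcal G(L,B,\alpha,\beta)$ be the set of nonnegative $p\in L^1(Q)$ such that $\alpha\le f_\#p\le\beta$ on $B$ for some $L$-Lipschitz $f$. By (2), this set is closed under weak limits of sequences, and in particular closed in $L^1$.

## 3 Building the density

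### 3.1 A minimal example of folding

We first recall what folding does achieve. Take the map of $[0,1]$ onto itself with three linear pieces of slopes $3,-3,3$, and let $f_n$ apply it $n$ times in each coordinate. Then
$$(f_n)_\#p(z)=3^{-nd}\sum_{f_n(x)=z}p(x)$$
for almost every $z$. This is a Riemann sum with one point in each triadic cube of side $3^{-n}$, so it tends to $1$ uniformly when $p$ is continuous. This is the mechanism in the theorem of Dinh et al. (2019).

By Jensen's inequality the operator $(f_n)_\#$ contracts every $L^s$ norm. Approximating by continuous functions, we get $(f_n)_\#p\to1$ in $L^s$ for every bounded density and every $s<\infty$. An obstruction must therefore use rough densities, the uniform norm, and at least two dimensions.

### 3.2 Reaching every branch

For a closed ball $B$ of radius $r$, define the *slope* of a continuous function $u$ by
$$S(u,B)=\frac{\max_Bu-\min_Bu}{2r}.$$
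We want a set of small measure that can be entered, in any bi-Lipschitz coordinates, at almost no loss of slope. Holes of relative size $\kappa$ remove a fraction $\kappa^d$ of the volume, while avoiding them costs only $\kappa^{d+1}$ in length. The next lemma is a version of this estimate of Bishop and of Kovalev (2026, Lemma 5.1). We prove the form that we need.

**Lemma 2.** *Let $B$ be a closed ball of radius $r$, and let $0<\kappa\le1/24$, $0<R\le\kappa^{d+1}r$ and $\rho=\kappa R$. Let $\{c_k\}$ be points at mutual distance at least $R$. If $u$ is $1$-Lipschitz on $B$ and $S(u,B)\ge1/2$, then $B$ contains a closed ball $B'$ of radius $\rho/2$, at distance more than $\rho$ from every $c_k$, with*
$$S(u,B')\ge S(u,B)-C_d\,\kappa^{d+1}.$$

*Proof.* Constants in this proof depend only on $d$. Write $S=S(u,B)$. Moving a minimum and a maximum point of $u$ inwards gives $y,y'$ in the concentric ball of radius $r-3R$ with
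$$u(y')-u(y)\ge2rS-6R>0.$$
Let $e$ be the unit vector from $y$ to $y'$.

Translate the segment $[y,y']$ by a uniformly random vector $\omega\perp e$ with $|\omega|\le R$. Call $c_k$ an *obstacle* if it is within $2\rho$ of the translate. Only points within $2R$ of $[y,y']$ can be obstacles. There are at most $Cr/R$ of these, and each is an obstacle with probability at most $(2\kappa)^{d-1}$. Fix $\omega$ with at most $C\kappa^{d-1}r/R$ obstacles.

Write each obstacle as $c_k=y+\omega+\ell_ke-\rho_kn_k$, where $0\le\rho_k\le2\rho$ and $n_k\perp e$ is a unit vector. Here we use $d\ge2$. Distinct $\ell_k$ differ by at least $R-4\rho>R/2$, so the intervals $I_k=[\ell_k-R/4,\ell_k+R/4]$ are disjoint. Consider the path
$$\gamma(\ell)=y+\omega+\ell e+\sum_{\text{obstacles}}4\rho\Big(1-\frac{4|\ell-\ell_k|}R\Big)_+n_k,\qquad0\le\ell\le|y'-y|.$$

This path stays at distance at least $2\rho$ from all the given points. That is clear when $\ell$ lies in no $I_k$. If $\ell\in I_k$, then either $|\ell-\ell_k|\ge R/8\ge2\rho$, or the $n_k$ component of $\gamma(\ell)-c_k$ is at least $2\rho$. Also $|\gamma(\ell)-c_k|\le R/4+6\rho\le R/2$, so every other point is at distance at least $R/2$.

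On the intervals $I_k$ we have $|\gamma'|\le1+128\kappa^2$, and their total length is at most $C\kappa^{d-1}r$. So $\gamma$ has length at most $2r(1+C\kappa^{d+1})$. Since $|\gamma(\ell)-y-\ell e|\le2R$, the increment of $u$ along $\gamma$ is at least $2rS-10R$.

Cut $\gamma$ into $n=\lceil\operatorname{length}(\gamma)/\rho\rceil$ arcs of equal length, and choose one carrying at least $1/n$ of the increment. Let $B'$ be the closed ball of radius $\rho/2$ about its midpoint. This ball contains the arc, lies in $B$, and is at distance at least $3\rho/2$ from every $c_k$. Finally,
$$S(u,B')\ge\frac{2rS-10R}{2r(1+C\kappa^{d+1})+\rho}\ge S-C_d\,\kappa^{d+1}.\qquad∎$$

**Lemma 3.** *Given $L\ge1$, $r>0$, $0<\delta<1$ and $0<\varepsilon\le1/4$, there are a Borel set $O\subset\mathbb R^d$ with $|O\cap Q|<\delta$ and a radius $r'>0$ with the following property. Let $B$ be a closed ball of radius $r$, let $g:B\to\mathbb R^d$ be $L$-bi-Lipschitz, and let $u$ be $1$-Lipschitz with $S(u,B)\ge3/4$. Then some closed ball $B'\subset B$ of radius $r'$ satisfies*
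$$g(B')\subset O,\qquad S(u,B')\ge S(u,B)-\varepsilon.$$

*Proof.* For an integer $M\ge2$, put $\kappa=2\sqrt d\,L^2/M$ and $n=\lceil M^d\log(2/\delta)\rceil$. Since $n\kappa^{d+1}\to0$ as $M\to\infty$, we can fix $M$ with $\kappa\le1/24$ and $nC_d\kappa^{d+1}\le\varepsilon$.

Starting from $r_0=r$, choose integers $0\le m_1<\dots<m_n$ successively so that
$$R_j:=\frac{M^{-m_j}}{2L}\le\kappa^{d+1}r_{j-1},\qquad r_j:=\frac{\kappa R_j}2.$$
Define
$$H_j=M^{-m_j}\big(\mathbb Z^d+[0,1/M]^d\big),\qquad O=\mathbb R^d\setminus\bigcup_{j\le n}H_j,\qquad r'=r_n.$$
Up to a null set, a point of $Q$ lies in $H_j$ exactly when all its coordinates have base-$M$ digit $0$ in place $m_j+1$. These events are independent, so $|O\cap Q|=(1-M^{-d})^n<\delta$.

Now let $B_0=B$, and suppose that a ball $B_{j-1}\subset B$ of radius $r_{j-1}$ has been found. For each cube of $H_j$ that meets $g(B)$, choose a point $c_k$ in its preimage. These points are $R_j$-separated, and $g^{-1}(H_j)$ lies within distance $L\sqrt d\,M^{-m_j-1}=\kappa R_j$ of them. Lemma 2 gives $B_j\subset B_{j-1}$ of radius $r_j$ with $g(B_j)\cap H_j=\varnothing$, at a loss of at most $C_d\kappa^{d+1}$ in slope. The total loss is at most $\varepsilon$, so the slope never falls below $1/2$. Take $B'=B_n$. ∎

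### 3.3 Stripes

Next we show that a map with nearly constant derivative in one direction cannot adapt its Jacobian to fine stripes crossing that direction. Let
$$\phi_\pm(t)=\max(\pm\sin t,0).$$
Both functions have mean $1/\pi$. We write $\langle\cdot\rangle$ for the average over a nonempty bounded open set $Z$.

**Lemma 4.** *Let $e$ be a unit vector, $L\ge1$ and $0<\sigma\le1$. Let $g:Z\to\mathbb R^d$ and $t:Z\to\mathbb R$ be $L$-Lipschitz, with*
$$\langle|\partial_eg-w|\rangle\le\sigma,\qquad\langle|\partial_et-c|\rangle\le\sigma$$
*for some $w\in\mathbb R^d$ and $c\ge1/(2L)$. Let $F$ be Lipschitz on $\mathbb R^d$, zero outside $Z$, with $|F|\le1$. If $s>0$ and $s\|\nabla F\|_\infty\le\sigma$, then*
$$\big|\big\langle F\,(\phi_\pm(t/s)-1/\pi)\det Dg\big\rangle\big|\le C_{d,L}\,\sigma.$$

*Proof.* Constants here depend only on $d$ and $L$. Since $|w|\le L+1$, the field $V=\operatorname{adj}(Dg)\,w$ is bounded by $C$. By Piola's identity it is divergence free in the sense of distributions. Moreover,
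$$V=(\det Dg)\,e+\operatorname{adj}(Dg)(w-\partial_eg),$$
and therefore
$$\langle|V\cdot\nabla t-c\det Dg|\rangle\le C\sigma.\tag{3}$$

Let $X$ be the primitive of $\phi_\pm-1/\pi$ with $X(0)=0$. It is periodic, hence bounded. Testing $V$ against the Lipschitz function $sF\,X(t/s)$, which vanishes on $\partial Z$, gives
$$\big\langle F\,(\phi_\pm(t/s)-1/\pi)\,V\cdot\nabla t\big\rangle=-s\,\big\langle X(t/s)\,V\cdot\nabla F\big\rangle.$$
The right side is at most $C\sigma$ in absolute value. Apply (3) and divide by $c$. ∎

### 3.4 Failure of universal approximation

We allow the base density to be learned as well, by a Lipschitz generator $h$ acting on uniform noise.

**Theorem 5.** *Let $d\ge2$ and $0\le a<|\Omega|^{-1}<b$. A generic $p\in\mathcal P_\Omega(a,b)$ has the following property. Let $f,h:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $B$ be an open ball on which $\nu=h_\#1_Q$ is nonzero and has bounded density. If $0<\alpha\le\beta<\infty$ and*
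$$\alpha\nu\le f_\#p\le\beta\nu\quad\text{on }B,\tag{4}$$
*then $a\beta\ge b\alpha$.*

*In particular, taking $h$ affine, bounds $0<\alpha\le f_\#p\le\beta<\infty$ on any ball force $\beta/\alpha\ge b/a$ if $a>0$, and are impossible if $a=0$.*

*Proof.* We assume $a>0$ until Step 6.

**Step 1: a countable cover.** A *configuration* $\theta$ consists of:

- integers $1\le N<N'$ and $L\ge1$;
- rationals $0<\alpha\le\beta$ with $a\beta<b\alpha$;
- a closed rational ball $T$ and pairwise disjoint rational balls $P_1,\dots,P_N$;
- a vector $v=(v_1,\dots,v_{N'})\in(\mathbb Q^d)^{N'}$ with $0<|v|\le2LN'$.

There are countably many configurations. Let $\eta\in(0,1/8]$ be a small number, depending only on $d,a,b,N',L,\alpha,\beta$, that will be fixed in Step 4. Put $\sigma=6LN'\sqrt\eta$, and require $\sigma\le1/(2L)$.

Let $\mathcal F_\theta$ be the set of $p\in\mathcal P_\Omega(a,b)$ for which there are $L$-bi-Lipschitz maps $g_1,\dots,g_{N'}:T\to\mathbb R^d$, with $g_i(T)\subset P_i\cap\Omega$ for $i\le N$, satisfying two conditions.

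**(A)** With $J_i=|\det Dg_i|$ and $W'=\sum_{i>N}J_i$,
$$\alpha W'\le\sum_{i\le N}(p\circ g_i)J_i\le\beta W'\quad\text{a.e. on }T.$$

**(B)** The map $G=(g_1,\dots,g_{N'})$ is $|v|$-Lipschitz, and the $1$-Lipschitz function $u=v\cdot G/|v|^2$ has $S(u,T)\ge1-\eta$.

We claim that every $p$ violating the theorem lies in some $\mathcal F_\theta$. Suppose that (4) holds with $a\beta<b\alpha$. We may take $\alpha,\beta$ rational. Apply Lemma 1 to $h$ and $1_Q$. On the resulting ball $\nu$ lies between two positive constants, so we can apply Lemma 1 inside it to $f$ and $p$.

We obtain a closed ball $T_1$ carrying branches $g_1,\dots,g_N$ of $f$ and $g_{N+1},\dots,g_{N'}$ of $h$. They are all $L$-bi-Lipschitz for some integer $L$, and (A) holds. The first $N$ branches take distinct values at the centre of $T_1$. After shrinking $T_1$, their images therefore lie in disjoint rational balls $P_i$. The number $\eta$ is now determined.

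Let $\Lambda$ be the Lipschitz constant of $G$ on $T_1$. By convexity it is the essential supremum of $\|DG\|$, and $0<\Lambda\le L\sqrt{N'}$. Choose an interior point $z$ of differentiability and a unit vector $w$ with $|DG(z)^{\mathsf T}w|>(1-\eta)\Lambda$. Choose a rational $v$ with $\Lambda\le|v|\le2LN'$, so close to $\Lambda w$ that $|\nabla u(z)|>1-\eta$. Small balls about $z$ then have slope greater than $1-\eta$. By continuity, so does some rational ball $T\subset T_1$. This gives (B) and proves the claim.

It remains to show that each $\mathcal F_\theta$ is nowhere dense.

**Step 2: the pattern.** Fix $\theta$ and $0<\delta<1$. Apply Lemma 3 $N$ times, with measure bound $\delta/N$ and loss $\eta/N$. Start from the radius of $T$, and use each output radius as the next input. This gives sets $O_1,\dots,O_N$ and a final radius $r$.

Choose $A$ so large that, for every open circular cylinder $Z$ of radius $\eta r$ and length between $r$ and $2r$, the cutoff
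$$\psi(z)=\min\big(1,A\operatorname{dist}(z,\mathbb R^d\setminus Z)\big)$$
has $\langle\psi\rangle\ge1/2$. Choose $\delta'>0$ with $\delta'\le\sigma|Z|$ for all these cylinders. Then choose $s_1,\dots,s_N>0$ successively so that
$$s_k\Big(A+L\sum_{i<k}s_i^{-1}\Big)\le\sigma.\tag{5}$$

Let $\xi_i$ be a unit vector with $\xi_i\cdot v_i=|v_i|$. The set $O=\Omega\cap\bigcup_{i\le N}(O_i\cap P_i)$ has measure less than $\delta$. For $x\in O\cap P_i$, define
$$\chi(x)=\begin{cases}b&\text{if }\sin(\xi_i\cdot x/s_i)>0,\\ a&\text{otherwise.}\end{cases}$$
All these choices depend only on $\theta$ and $\delta$. In the next two steps we prove that
$$\int_O|p-\chi|>\delta'\qquad\text{for every }p\in\mathcal F_\theta.\tag{6}$$

**Step 3: a cylinder on which all branches see the pattern.** Let $p\in\mathcal F_\theta$, with maps $g_i$ as above. Use the property in Lemma 3 for $g_1,\dots,g_N$ in turn, always with the same function $u$. The slope stays at least $1-2\eta\ge3/4$, so we reach a closed ball $B_*\subset T$ of radius $r$ with
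$$S(u,B_*)\ge1-2\eta,\qquad g_i(B_*)\subset O\cap P_i\quad(i\le N).$$

There are $y,y'$ in the concentric ball of radius $(1-\eta)r$ with $u(y')-u(y)\ge2r(1-3\eta)$. In particular $r\le|y'-y|\le2r$. Let $Z\subset B_*$ be the open cylinder with axis $[y,y']$ and radius $\eta r$, and let $e$ be the unit vector from $y$ to $y'$.

Along each segment crossing $Z$ parallel to its axis, $u$ increases by at least $2r(1-4\eta)$. Hence $\langle\partial_eu\rangle\ge1-4\eta$. Since $|\partial_eG|\le|v|$,
$$|\partial_eG-v|^2\le2|v|^2(1-\partial_eu).$$
By the Cauchy–Schwarz inequality,
$$\langle|\partial_eG-v|\rangle\le\sqrt{8\eta}\,|v|\le\sigma.\tag{7}$$
As $|\partial_eg_i|\ge1/L$ almost everywhere, this gives $|v_i|\ge1/L-\sigma\ge1/(2L)$. It also shows that the $L$-Lipschitz functions $t_i=\xi_i\cdot g_i$ satisfy
$$\big\langle\big|\partial_et_i-|v_i|\big|\big\rangle\le\sigma.\tag{8}$$

**Step 4: all branches high, and all branches low.** For $0\le k\le N$, put
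$$F_k^\pm=\psi\prod_{i\le k}\phi_\pm(t_i/s_i),$$
extended by zero outside $Z$. By (5), $s_k\|\nabla F^\pm_{k-1}\|_\infty\le\sigma$.

A bi-Lipschitz map of a ball has constant local degree, so each $J_j$ equals $\det Dg_j$ up to one fixed sign. By (7) and (8), Lemma 4 applies with $g=g_j$, $t=t_k$ and $F=F^\pm_{k-1}$. It gives
$$\big|\langle F_k^\pm J_j\rangle-\pi^{-1}\langle F^\pm_{k-1}J_j\rangle\big|\le C_{d,L}\,\sigma.$$
Iterating over $k$, we obtain for every $j\le N'$
$$\big|\langle F_N^\pm J_j\rangle-\pi^{-N}\langle\psi J_j\rangle\big|\le NC_{d,L}\,\sigma.\tag{9}$$

Suppose that (6) fails for $p$. The sets $g_i(Z)$ with $i\le N$ are disjoint subsets of $O$, so a change of variables gives
$$\Big\langle\sum_{i\le N}\big(|p-\chi|\circ g_i\big)J_i\Big\rangle\le\frac{\delta'}{|Z|}\le\sigma.$$
Where $F_N^+>0$ we have $\chi\circ g_i=b$ for all $i\le N$. Where $F_N^->0$ we have $\chi\circ g_i=a$ for all $i\le N$. Put $W=\sum_{i\le N}J_i$. Multiplying (A) by $F_N^\pm$ and averaging yields
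$$b\,\langle F_N^+W\rangle\le\beta\,\langle F_N^+W'\rangle+\sigma,\qquad a\,\langle F_N^-W\rangle\ge\alpha\,\langle F_N^-W'\rangle-\sigma.$$
With (9), these become
$$\frac\alpha a\langle\psi W'\rangle-C_*\sigma\ \le\ \langle\psi W\rangle\ \le\ \frac\beta b\langle\psi W'\rangle+C_*\sigma,$$
where $C_*$ depends only on $d,a,b,N',L,\alpha,\beta$. Since $W'\ge L^{-d}$ and $\langle\psi\rangle\ge1/2$,
$$0<\frac\alpha a-\frac\beta b\le4L^dC_*\sigma=24L^{d+1}N'C_*\sqrt\eta.$$
We fix $\eta$ so small that this is false. It depends only on the quantities announced in Step 1, and (6) is proved.

**Step 5: nowhere density.** Let $p_0\in\mathcal P_\Omega(a,b)$. Take $\delta$ so small that $a|\Omega|+b\delta<1<b(|\Omega|-\delta)$, and replace $p_0$ by $\chi$ on $O$. This changes it by at most $b\delta$ in $L^1$. Restore total mass $1$ by replacing $p_0$, outside $O$, with a convex combination of $p_0$ and one of the constants $a,b$. The choice of $\delta$ makes this possible.

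The new density equals $\chi$ on $O$ and is within $2b\delta$ of $p_0$. By (6), the ball of radius $\delta'$ around it misses $\mathcal F_\theta$. As $\delta$ is arbitrarily small, $\mathcal F_\theta$ is nowhere dense. This proves the theorem for $a>0$.

**Step 6: the case $a=0$.** If (4) holds, Lemma 1 applied to $h$ gives a smaller ball on which $\nu$ lies between positive constants. Hence $p$ lies in one of the countably many closed sets $\mathcal G=\mathcal G(L,B',\alpha',\beta')$ with rational parameters.

Suppose that $\mathcal G\cap\mathcal P_\Omega(0,b)$ has an interior point $p_0$ in $\mathcal P_\Omega(0,b)$. For small $\varepsilon>0$, the density $(1-\varepsilon)p_0+\varepsilon/|\Omega|$ is also an interior point. It belongs to $\mathcal P_\Omega(a',b)$ with $a'=\varepsilon/|\Omega|$, and we may assume $a'\beta'<b\alpha'$. Then $\mathcal G$ contains a nonempty open subset of $\mathcal P_\Omega(a',b)$, which contradicts the case already proved. So each $\mathcal G$ is nowhere dense in $\mathcal P_\Omega(0,b)$. ∎

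## 4 Consequences

### 4.1 Log-likelihood

**Corollary 6.** *Let $d\ge2$ and $0\le a<1<b$. A generic $p\in\mathcal P_Q(a,b)$ satisfies*
$$\Delta(p,q)\ge\log(b/a)=\Delta(p,1_Q)$$
*for every RAD model $q$ whose encoder is Lipschitz on $Q$, with arbitrary gates, provided that its base density $\nu$ is of one of two kinds:*

1. *continuous and positive on some ball;*
2. *bounded, and the image of $1_Q$ under a Lipschitz map.*

*For $a=0$ the error is always infinite.*

*Proof.* Suppose $\alpha q\le p\le\beta q$, and apply (1). In the second case Theorem 5 gives $a\beta\ge b\alpha$. In the first, $\nu$ varies by a factor of at most $1+\varepsilon$ on a small ball. The theorem gives $(1+\varepsilon)a\beta\ge b\alpha$, and we let $\varepsilon\to0$. Finally, $1_Q$ is itself such a model, and $a\le p\le b$ gives the equality. ∎

With $f$ the identity, the second case also covers plain Lipschitz generators driven by uniform noise on $Q$.

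### 4.2 Smooth and continuous densities

The obstruction also affects the densities that folding can flatten. Let
$$e_L(p)=\inf\big\{\|f_\#p-1\|_{L^\infty(Q)}:\ f:Q\to Q,\ \operatorname{Lip}f\le L\big\},$$
where the norm is infinite if $f_\#p$ has no density. By (2), $e_L$ is lower semicontinuous in $L^1$. In dimension one, $e_L(p)=0$ as soon as $L\ge\|p\|_\infty$. In every dimension, $e_L(p)\to0$ for continuous $p$, by Section 3.1.

**Corollary 7.** *Let $d\ge2$.*

1. *For every $L\ge1$ and $0<\tau<1$, the supremum of $e_L(p)$ over $C^\infty$ densities on $Q$ with $\|p-1\|_\infty\le\tau$ is exactly $\tau$.*
2. *For every positive sequence $\varepsilon_L\to0$, there is a continuous positive density $p$ on $Q$ with $e_L(p)>\varepsilon_L$ for infinitely many integers $L$.*

*Proof.* (1) The identity gives the upper bound. By Theorem 5, a generic $p\in\mathcal P_Q(1-\tau,1+\tau)$ has $e_L(p)\ge\tau$. Its periodic mollifications are smooth, lie in the same class, and converge to it in $L^1$. Lower semicontinuity gives the claim.

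(2) The continuous positive densities form a Baire space in the uniform norm. The sets
$$\mathcal A_m=\{p:\ e_L(p)\le\varepsilon_L\text{ for all integers }L\ge m\}$$
are closed, so it suffices to approximate each smooth positive density $p_0$ from outside $\mathcal A_m$.

The Knothe–Rosenblatt map of $p_0$, formed from its successive conditional distribution functions, is a diffeomorphism $\Psi$ of $Q$ with $\det D\Psi=p_0$. Given $0<\tau<1$, choose $L\ge m$ with $\varepsilon_L<\tau$, and put $L'=L\operatorname{Lip}(\Psi^{-1})$. Part 1 gives a smooth density $p_1$ with $\|p_1-1\|_\infty\le\tau$ and $e_{L'}(p_1)>\varepsilon_L$.

The density $p=p_0\,(p_1\circ\Psi)$ is within $\tau\|p_0\|_\infty$ of $p_0$. Since $f_\#p=(f\circ\Psi^{-1})_\#p_1$, we have $e_L(p)\ge e_{L'}(p_1)>\varepsilon_L$. ∎

### 4.3 Supports with holes

Let $E$ have positive measure. By Gáspár (2026, Theorem 1.4), some $1$-Lipschitz image $f(E)$ contains a ball, and on that ball $f_\#1_E\ge1$. The identity gives the opposite bound $f_\#1_E\le1$. The two cannot always be combined, with any constants.

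**Corollary 8.** *For $d\ge2$ and $0<\delta<1$ there is a compact set $E\subset Q$ with $|E|>1-\delta$ such that no Lipschitz map $f:E\to\mathbb R^d$ satisfies $0<\alpha\le f_\#1_E\le\beta<\infty$ on any ball.*

*Proof.* Enumerate the sets $\mathcal G(L,B,\alpha,\beta)$ with rational parameters as $\mathcal G_1,\mathcal G_2,\dots$. We claim that for all $\Omega$, $k$ and $\tau>0$, some nonempty finite union $\Omega'\subset\Omega$ of closed dyadic cubes has $|\Omega\setminus\Omega'|<\tau$ and $1_{\Omega'}\notin\mathcal G_k$.

Choose $b>0$ with $|\Omega|-\tau<1/b<|\Omega|$, and take a generic $p\in\mathcal P_\Omega(0,b)$. By Theorem 5, $p/b\notin\mathcal G_k$. Since $0\le p/b\le1_\Omega$, this function is a weak limit of indicators of finite unions of dyadic cubes in $\Omega$: in each cube of a fine grid, keep a proportion of subcubes close to the average of $p/b$. The measures of these unions tend to $1/b$. By Section 2.3, only finitely many of the indicators lie in $\mathcal G_k$. This proves the claim.

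Starting from $E_0=Q$ and $\tau_1=\delta/2$, use the claim to choose $E_k\subset E_{k-1}$ with $|E_{k-1}\setminus E_k|<\tau_k$ and $1_{E_k}\notin\mathcal G_k$. Take $\tau_{k+1}$ smaller than $\tau_k/2$, and smaller than half the $L^1$ distance from $1_{E_k}$ to $\mathcal G_k$. Then $E=\bigcap_kE_k$ is compact, $|E|>1-\delta$, and $1_E$ lies in no $\mathcal G_k$. ∎

### 4.4 Grids

Feige asked whether every set of $n^2$ points of $\mathbb Z^2$ admits a bijection onto the $n\times n$ grid with Lipschitz constant independent of $n$. Dymond et al. (2018) showed that the answer is negative, as is its analogue for every $d\ge2$. It stays negative with any constant slack in both the multiplicity and the size of the target.

**Corollary 9.** *Let $d\ge2$, $0<\delta<1$ and $C\ge1$. For all large $n$ there is a set $S_n\subset\{0,\dots,n-1\}^d$ of at least $(1-\delta)n^d$ points with the following property. No $C$-Lipschitz, at most $C$-to-one map $S_n\to\mathbb Z^d$ has an image containing a lattice cube of side at least $n/C$.*

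*Proof.* Take $E$ from Corollary 8, and let $S_n$ consist of those $k\in\{0,\dots,n-1\}^d$ for which $(k+Q)/n$ meets $E$. These cells cover $E$, which gives the bound on the number of points. They also lie within $\sqrt d/n$ of the compact set $E$. Hence $\mu_n=n^{-d}\sum_{k\in S_n}\delta_{k/n}$ converges weakly to $1_E$.

Suppose that such maps $\Phi_n$ exist for infinitely many $n$. Translate them so that their images contain $\mathbb Z^d\cap(0,n/C)^d$, and extend $k/n\mapsto\Phi_n(k)/n$ to a $C$-Lipschitz map $f_n$. With $\lambda_n=n^{-d}\sum_{k\in\mathbb Z^d}\delta_{k/n}$, we have
$$\lambda_n\le(f_n)_\#\mu_n\le C\lambda_n\quad\text{on }(0,1/C)^d.$$
By (2), a Lipschitz limit $f$ satisfies $1\le f_\#1_E\le C$ on that cube, contrary to Corollary 8. ∎

## 5 Conclusion

We determined how much Lipschitz folding can flatten a generic bounded density on a cube of dimension at least two: it cannot reduce the ratio between the supremum and the infimum at all. The uniform approximation theorem for RAD extends to continuous densities, with no rate in terms of the Lipschitz constant, and fails for bounded measurable ones, whatever the depth and the gates.

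The result concerns worst-case error, compactly supported data, and Lipschitz encoders that preserve dimension. It does not obstruct approximation on average, and it makes no claim about discontinuous encoders or additional latent dimensions. It also leaves open how fast the Lipschitz constant must grow with the derivatives of a smooth density.
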